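# SHARP JOINT SCALING OF GRADIENT VARIANCE IN ON-POLICY DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On-policy distillation (OPD) turns teacher feedback into a gradient through a token-local, full-return, or reward-to-go (RTG) rule. The worst-case variance of each rule is known, but separate worst cases do not say how the rules compare on a given teacher and student. We determine how the three variances can grow together. For bounded feedback and scores and $\phi,\rho\ge1$, the respective rates $T^\tau,T^\phi,T^\rho$ are jointly attainable, up to $T^{o(1)}$, if and only if
$$\phi\le3,\qquad 3\rho\le2\phi+3,\qquad 4\tau\le\phi+\rho+2,\qquad 2\tau\le2\phi-\rho+1.$$
The last three constraints come from normalization of the teacher and fail for general bounded feedback. We derive them from dimension-free inequalities valid on every instance. In particular, full-return variance $v\in[T,T^3]$ permits RTG variance of order $Tv^{2/3}$ and no more. When full-return variance dominates both $T$ and the squared mean, RTG is asymptotically at most four times as noisy, and four is optimal. Binary pairs with one shared parameter attain the entire region.

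## 1 INTRODUCTION

In on-policy distillation, a student generates a sequence and a teacher evaluates its tokens (Agarwal et al., 2024; Gu et al., 2024). Every position supplies a log-ratio, called the feedback, and a log-probability gradient, called the score. Token-local multiplies a score by the feedback at its own position. RTG adds all later feedback, and full-return adds the earlier feedback as well. All three updates are computed from the same rollout, so their variances need not vary independently.

Anonymous (2027) proves that the worst-case variances at horizon $T$ have orders $T^2,T^3,T^3$, and gives one teacher–student pair attaining all three. That work also exhibits the exponent triple $(1,3,3)$ and measures fractional triples on language models. We ask which triples are possible. This includes asking whether RTG can be noisier than full-return, whether token-local can be noisier than RTG, and whether the three worst cases are obliged to coincide.

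The answer rests on a property that the separate upper bounds do not use. Since teacher probabilities sum to one, accumulated feedback is exponentially unlikely to fall far below an earlier value. Later feedback therefore cannot erase earlier feedback. It can still adapt to the accumulated score and steer one of the estimators toward a constant. The exponent region records exactly how far this steering can go.

**Contributions.**

- **The joint exponent region.** We find all attainable triples whose sequence exponents are at least one. The region has four vertices, of which $(2,3,3)$ was known.
- **Comparisons on every instance.** Three inequalities relate the variances under arbitrary prefix dependence and parameter sharing. Quadratic token-local variance forces both sequence variances to be cubic.
- **The cost of removing past links.** Passing from full-return to RTG multiplies the second moment by at most four, up to lower-order terms. For variances, the sharp comparison is a two-thirds power law.
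- **Polynomial reversals.** RTG can have variance $T^{5/3}$ when full-return has variance $T$. Token-local can have exponent $3/2$ when RTG has exponent one.

## 2 Background and Motivation

**Separate variance bounds.** Fu et al. (2026) bound token-local variance by $O(T^2)$ and sequence variance by $O(T^4)$. Anonymous (2027) obtains the sharp powers using score orthogonality, as in Yuan et al. (2022). Liu et al. (2026) bound the variance of discounted credit, and Strauss et al. (2026) compare the learning dynamics of token-level and sequence-level objectives. These results do not bound the variance of one rule by that of another on the same pair.

**Past feedback as a baseline.** Full-return and RTG are classical policy-gradient estimators (Williams, 1992; Baxter & Bartlett, 2001). The passage from one to the other is commonly presented as variance reduction (Murphy, 2024; Li et al., 2026). It subtracts past feedback as a baseline, and a baseline far from the optimal one can add variance (Greensmith et al., 2004; Keane & Gao, 2022). We quantify how harmful this particular baseline can be. Our upper bounds also cover policy gradients with rewards in $[0,R]$.

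**What normalization supplies.** The condition $\mathbb Ee^{-r}\le1$ is a form of the central condition of learning theory. For bounded variables it is known to control the second moment by the mean (van Erven et al., 2015). We combine this fact with standard martingale methods: exponential bounds (Freedman, 1975), a square-function inequality (Burkholder, 1973), and a discrete Tanaka argument. Our factor-four example adapts the extremal mechanism for Doob's maximal inequality (Dubins & Gilat, 1978).

## 3 Setting

A student $\pi_\theta$, with $\theta\in\mathbb R^d$, generates $Y_1,\dots,Y_T$ at $\theta_0$. For a teacher $q$, put
$$r_t=\log\frac{\pi_{\theta_0}(Y_t\mid Y_{<t})}{q(Y_t\mid Y_{<t})},\qquad s_t=\nabla_\theta\log\pi_\theta(Y_t\mid Y_{<t})\big|_{\theta_0}.\tag{1}$$
With $L_t=\sum_{u\le t}r_u$ and $M_t=\sum_{u\le t}s_u$, the estimators are
$$g_{\rm tok}=\sum_{t=1}^Tr_ts_t,\qquad g_{\rm full}=L_TM_T,\qquad g_{\rm rtg}=\sum_{t=1}^Tr_tM_t.\tag{2}$$
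The two sequence rules differ by the *past links*,
$$g_{\rm full}-g_{\rm rtg}=\sum_{t=1}^TL_{t-1}s_t.\tag{3}$$
Scores are conditionally centered, so these two rules have a common mean $\mu$. Token-local generally has a different mean.

Write $\mathbb E_{t-1}$ for expectation given the past, $|\cdot|$ for the Euclidean norm, and $\|G\|_2^2=\mathbb E|G|^2$. For each rule $e$, let
$$V_e=\|g_e-\mathbb Eg_e\|_2^2,\qquad \bar V_e=V_e+T.$$
These quantities refer to a single instance.

**Definition 1** (Normalized process)**.** An adapted process $(r_t,s_t)_{t\le T}$ is *bounded* if $|r_t|\le R$, $|s_t|\le S$, and $\mathbb E_{t-1}s_t=0$. It is *normalized* if, in addition,
$$\mathbb E_{t-1}e^{-r_t}\le1.\tag{4}$$

In OPD, the left side of (4) is the teacher's mass on the student's support, so (4) always holds. It also holds for nonnegative rewards.

Fix $R,S>0$ and $c\in(0,1/2)$, and let $T\ge4$. The constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $(c,R,S)$. Our lower bounds use the binary class of Anonymous (2027).

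**Definition 2** (Binary pairs and attainable triples)**.** The class $\mathcal C_T$ consists of binary teacher–student pairs whose process is bounded and whose conditional probabilities at $\theta_0$ lie in $[c,1-c]$. A sequence of instances indexed by $T$ *attains* $(\tau,\phi,\rho)$ if
$$V_{\rm tok}=T^{\tau+o(1)},\qquad V_{\rm full}=T^{\phi+o(1)},\qquad V_{\rm rtg}=T^{\rho+o(1)}.$$

Without normalization, the separate worst cases are the only restrictions.

**Proposition 3** (General bounded feedback)**.** *Bounded processes attain every triple with $\tau\le2$ and $\phi,\rho\le3$.*

## 4 Sharp Joint Rates

**Theorem 4** (Comparison inequalities)**.** *Every normalized process satisfies*
$$V_{\rm rtg}\lesssim T\,\bar V_{\rm full}^{2/3},\tag{5}$$
$$V_{\rm tok}\lesssim T^{1/2}\,\bar V_{\rm full}^{1/4}\,\bar V_{\rm rtg}^{1/4}\log^3T,\tag{6}$$
$$V_{\rm tok}\lesssim T^{1/2}\,\bar V_{\rm full}\,\bar V_{\rm rtg}^{-1/2}\log^3T.\tag{7}$$

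The negative power in (7) has a simple source. RTG can greatly exceed full-return only when the total score is usually small, and a small total score also limits token-local noise. At the level of exponents, there are no further relations.

**Theorem 5** (The joint exponent region)**.** *Let $\tau\in\mathbb R$ and $\phi,\rho\ge1$. Normalized processes attain $(\tau,\phi,\rho)$ if and only if*
$$\phi\le3,\qquad 3\rho\le2\phi+3,\qquad 4\tau\le\phi+\rho+2,\qquad 2\tau\le2\phi-\rho+1.\tag{8}$$
*Every such triple is attained in $\mathcal C_T$ by a student that has one shared scalar parameter and is uniform at $\theta_0$.*

The region is the tetrahedron spanned by the points in Table 1, extended downward in the $\tau$ coordinate.

Table 1: Vertices of the exponent region.

| Token | Full | RTG | Interpretation |
|---|---|---|---|
| $1$ | $1$ | $1$ | All variances grow linearly |
| $2$ | $3$ | $3$ | The common worst case of Anonymous (2027) |
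| $3/2$ | $3$ | $1$ | Largest excess of token-local over RTG |
| $2/3$ | $1$ | $5/3$ | Largest excess of RTG over full-return |

Adding the last two constraints in (8) gives $\tau\le(\phi+1)/2$. Thus the token-local exponent never exceeds the full-return exponent in this range. At the common worst case, the logarithms in Theorem 4 can be removed.

**Corollary 6** (The token-local worst case forces the others)**.** *For normalized processes, $V_{\rm tok}=\Omega(T^2)$ implies $V_{\rm full}=\Theta(T^3)$ and $V_{\rm rtg}=\Theta(T^3)$.*

Appendix B proves the upper bounds, and Appendix C gives the constructions.

## 5 When the Usual Ordering Fails

### 5.1 The cost of removing past links

Normalization prevents the past links from being much larger than the full-return estimator that contains them.

**Theorem 7** (Sharp factor four)**.** *Every normalized process satisfies*
$$\|g_{\rm full}-g_{\rm rtg}\|_2\le\|g_{\rm full}\|_2+C\sqrt T,\qquad \|g_{\rm rtg}\|_2\le2\|g_{\rm full}\|_2+C\sqrt T.\tag{9}$$
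*For every fixed $\epsilon>0$ and all large $T$, some pair in $\mathcal C_T$ has $\mu=0$, $V_{\rm full}=\Theta_\epsilon(T^3)$, and $V_{\rm rtg}\ge(4-\epsilon)V_{\rm full}$.*

If $|\mu|^2+T=o(V_{\rm full})$, then (9) gives $V_{\rm rtg}\le(4+o(1))V_{\rm full}$. Above the linear scale, an unbounded ratio therefore requires full-return to concentrate around a large mean. The next construction has this property.

**Proposition 8** (Concentrated full-return)**.** *There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, integer $\ell\in[1/\varepsilon,T/13]$, and $0<b\le\ell$, some pair in $\mathcal C_T$ has*
$$V_{\rm tok}\asymp\varepsilon^2bT,\qquad V_{\rm full}\asymp\varepsilon^3\ell^2T,\qquad V_{\rm rtg}\asymp\varepsilon^2\ell^2T.\tag{10}$$

The total score first reaches a level of order $\varepsilon\sqrt T$, except with probability of order $\varepsilon$. It then fluctuates, and the teacher supplies just enough further feedback to bring $L_TM_T$ near a fixed value. The past links are needed for this cancellation, so removing them exposes the fluctuations.

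For $T\le v\le T^3$, take $\ell=\lfloor T/13\rfloor$ and $\varepsilon=\varepsilon_0v^{1/3}/T$. For large $T$ this gives $V_{\rm full}\asymp v$ and $V_{\rm rtg}\asymp Tv^{2/3}$. Hence (5) is sharp up to constants throughout this range.

### 5.2 When token-local is noisier than RTG

**Proposition 9** (Repeated cancellation of RTG)**.** *For $1\le\rho\le\phi\le3$, there are pairs in $\mathcal C_T$ with*
$$\|g_{\rm tok}\|_2^2\ge T^{(\phi+\rho+2)/4-o(1)},\qquad \|g_{\rm full}\|_2^2\le T^{\phi+o(1)},\qquad \|g_{\rm rtg}\|_2^2\le T^{\rho+o(1)}.$$

This construction proceeds in rounds, each of which adds to the token-local sum. The teacher then waits until the accumulated score and the running RTG sum have opposite signs, and cancels the latter with further feedback. Token-local retains every round, while RTG retains at most one round's contribution. Appendix C.4 converts these second moments into variances.

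## 6 Conclusion

Normalization leaves the three worst-case powers unchanged but restricts their joint behavior to (8). The all-parameter slopes reported by Anonymous (2027), $(1.09,2.53,2.49)$ for Qwen and $(1.16,2.47,2.55)$ for Llama, lie inside this region. Those slopes are finite-range fits, and we report no new experiments.

The characterization concerns raw estimators with sequence exponents at least one. Its witnesses depend on $T$, and at some prefixes they have zero score or zero teacher–student gap. We do not determine the region for sublinear sequence variance, for a fixed gap at every prefix, or after additional baselines are subtracted.

# A Proof Architecture

We first prove (9) by following $(L_t^+)^2|M_t|^2$ along the rollout. A bound on $|\mu|$ then gives (5). Inequalities (6) and (7) use the covariances of the sequence estimators with $M_T$. For attainability, Proposition 8 covers $\rho>\phi$ and Proposition 9 covers $\rho\le\phi$.

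All estimators are linear in the scores, so we take $S=1$. Write $x^\pm=\max\{\pm x,0\}$ and
$$m_t=\mathbb E_{t-1}r_t,\qquad K_t=\sum_{u\le t}m_u,\qquad D_t=\mathbb E_{t-1}|s_t|^2,\qquad I=\|M_T\|_2^2=\sum_t\mathbb ED_t\le T.$$
By (2), both sequence estimators have $\|\cdot\|_2$ norm at most $RT^{3/2}$. Hence
$$|\mu|^2,\ \bar V_{\rm full},\ \bar V_{\rm rtg}\lesssim T^3.\tag{11}$$
Every estimator is also bounded pathwise by $RT^2$.

We use three standard results.

1. *Vector Azuma inequality* (Pinelis, 1994). A martingale $f$ in $\mathbb R^d$ with $f_0=0$ and increments of norm at most $\lambda$ satisfies $\Pr(\max_{t\le n}|f_t|\ge x)\le2e^{-x^2/(2n\lambda^2)}$.
2. *Weak square-function inequality* (Burkholder, 1973). For a real martingale with $f_0=0$, the variable $Q=(\sum_{t\le n}(f_t-f_{t-1})^2)^{1/2}$ satisfies $x\Pr(Q>x)\le3\mathbb E|f_n|$.
3. *Reflection estimate.* For integers $k,n\ge1$, a simple random walk from zero stays below $k$ for $n$ steps with probability $\asymp\min\{1,k/\sqrt n\}$.

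# B Universal Upper Bounds

## B.1 Consequences of normalization

**Lemma 10.** *Let $\kappa=R+2$. Every normalized process has the following properties.*

*(i) $\mathbb E_{t-1}r_t^2\le\kappa m_t$. Consequently $K$ is nondecreasing,*
$$\|L_t-K_t\|_2^2\le\kappa\,\mathbb EK_t,\qquad |\mathbb E_{t-1}[r_ts_t]|\le\sqrt{\kappa m_tD_t}.$$

*(ii) $\mathbb E(L_t^-)^k\le k!$ for every integer $k\ge1$.*

*(iii) On an event $\mathcal E$ of probability at least $1-T^{-10}$, we have $|M_T|^2\le CT\log T$ and, for all $0\le i<j\le T$,*
$$|(L_j-L_i)-(K_j-K_i)|\le\tfrac12(K_j-K_i)+C\log T.\tag{12}$$

*Proof.* For $r\le0$ we have $e^{-r}-1+r\ge r^2/2$. For $r\ge0$ the same expression is at least $r^2/(2+r)$, because $(2+r)e^{-r}-2+r$ vanishes at zero and is nondecreasing. Taking conditional expectations and using (4) proves the first claim in (i). Martingale orthogonality and Cauchy–Schwarz give the other two.

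Iterating (4) gives $\mathbb Ee^{-L_t}\le1$. Since $(x^-)^k\le k!\,e^{-x}$, this proves (ii).

For (iii), let $z_t=\pm(r_t-m_t)/(2\kappa)$. Then $|z_t|\le1$, so
$$\mathbb E_{t-1}e^{z_t}\le1+\mathbb E_{t-1}z_t^2\le e^{m_t/(4\kappa)}.$$
Apply Markov's inequality to $\exp\sum_{i<t\le j}(z_t-m_t/(4\kappa))$. The left side of (12) exceeds $\frac12(K_j-K_i)+x$ with probability at most $2e^{-x/(2\kappa)}$. A union bound and vector Azuma finish the proof. □

## B.2 Past links

*Proof of (9).* Fix $t$, and put $x=L_{t-1}^+$ and $\Delta=(L_t^+)^2-x^2$. The function $y\mapsto(y^+)^2$ is convex with a 2-Lipschitz derivative. Therefore $\Delta=2xr_t+e_t$ with $0\le e_t\le r_t^2$. Lemma 10(i) gives $\mathbb E_{t-1}\Delta\ge0$ and
$$\mathbb E_{t-1}\Delta^2\le8\kappa x^2m_t+2R^2\mathbb E_{t-1}e_t\le w\,\mathbb E_{t-1}\Delta,\qquad w=4\kappa x+2R^2.$$
Using $\mathbb E_{t-1}s_t=0$ and $(L_t^+)^2\ge x^2-2Rx$, we obtain
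$$\begin{aligned}
&\mathbb E_{t-1}\big[(L_t^+)^2|M_t|^2\big]-x^2|M_{t-1}|^2\\
&\quad=|M_{t-1}|^2\mathbb E_{t-1}\Delta+2\langle M_{t-1},\mathbb E_{t-1}[\Delta s_t]\rangle+\mathbb E_{t-1}\big[(L_t^+)^2|s_t|^2\big]\\
&\quad\ge|M_{t-1}|^2\mathbb E_{t-1}\Delta-2|M_{t-1}|\sqrt{wD_t\,\mathbb E_{t-1}\Delta}+(x^2-2Rx)D_t\\
&\quad\ge(x^2-2Rx-w)D_t.
\end{aligned}$$
Let $y^2=\sum_t\mathbb E[(L_{t-1}^+)^2D_t]$. Summing over $t$ and applying Cauchy–Schwarz yields
$$\|g_{\rm full}\|_2^2\ge y^2-(4\kappa+2R)y\sqrt I-2R^2I.$$
Thus $y\le\|g_{\rm full}\|_2+C\sqrt T$. By (3), orthogonality, and Lemma 10(ii),
$$\|g_{\rm full}-g_{\rm rtg}\|_2^2=\sum_t\mathbb E[L_{t-1}^2D_t]\le y^2+2T.$$
This proves the first inequality in (9). The triangle inequality gives the second. □

## B.3 A large mean forces a small score

**Lemma 11.** *Every normalized process satisfies*
$$|\mu|^2\lesssim T\bar V_{\rm full}^{2/3},\qquad |\mu|^2I\lesssim T\bar V_{\rm full}\log T.$$

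*Proof.* Assume $\mu\ne0$. Put $\varepsilon=\bar V_{\rm full}/|\mu|^2$ and $Z=\langle M_T,\mu/|\mu|\rangle$, and define
$$B=\{|g_{\rm full}-\mu|>|\mu|/2\}\cup\{L_T^-|M_T|\ge|\mu|/2\}.$$
Vector Azuma gives $\mathbb E|M_T|^4\lesssim T^2$. With Lemma 10(ii), this implies $\mathbb E[(L_T^-)^2|M_T|^2]\lesssim T$. Markov's inequality now gives $\Pr(B)\lesssim\varepsilon$.

Outside $B$ we have $|L_T||M_T|\ge|\mu|/2>L_T^-|M_T|$, so $L_T>0$. Moreover, $L_TZ\ge|\mu|/2$ and $L_T|M_T|\le3|\mu|/2$. Hence
$$Z\ge\frac{|\mu|}{2RT}\quad\text{and}\quad|M_T|\le3Z\qquad\text{outside }B.\tag{13}$$
Since $\mathbb EZ=0$ and $Z^-$ vanishes outside $B$,
$$\mathbb E|Z|=2\mathbb EZ^-\le2\sqrt{\Pr(B)\,\mathbb EZ^2}.$$
The square function $Q$ of the martingale $\langle M_t,\mu/|\mu|\rangle$ is at most $\sqrt T$. Burkholder's inequality therefore gives
$$\mathbb EZ^2=\mathbb EQ^2=\int_0^{\sqrt T}2x\Pr(Q>x)\,dx\le6\sqrt T\,\mathbb E|Z|.$$
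Combining the last two displays,
$$\mathbb E|Z|\lesssim\varepsilon\sqrt T,\qquad\mathbb EZ^2\lesssim\varepsilon T.\tag{14}$$

If $\Pr(B)\le1/2$, then (13) and (14) give $|\mu|/T\lesssim\varepsilon\sqrt T$. This rearranges to the first claim. If $\Pr(B)>1/2$, then $|\mu|^2\lesssim\bar V_{\rm full}$, and the first claim follows from (11).

For the second claim, split the expectation defining $I$ over $B^c$, $B\cap\mathcal E$, and $\mathcal E^c$:
$$I\le9\mathbb EZ^2+C\Pr(B)\,T\log T+T^{-8}\lesssim\varepsilon T\log T.$$
The last term is absorbed because $\varepsilon\gtrsim T^{-2}$ by (11). □

*Proof of (5).* Inequality (9) implies $\bar V_{\rm rtg}\lesssim\bar V_{\rm full}+|\mu|^2$. By (11) and Lemma 11, each term is $\lesssim T\bar V_{\rm full}^{2/3}$. □

Multiplying the same bound on $\bar V_{\rm rtg}$ by $I$ and using the second claim of Lemma 11 gives
$$I\lesssim\frac{T\bar V_{\rm full}}{\bar V_{\rm rtg}}\log T.\tag{15}$$

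## B.4 Covariances with the total score

Define
$$U=\mathbb E[(1+K_T)|M_T|^2],\qquad W=1+\sum_t\mathbb E\big[m_t\max\{1,|M_{t-1}|^2\}\big].$$

**Lemma 12.** *Every normalized process satisfies*
$$U\lesssim\sqrt{V_{\rm full}I}+I\log T+T^{-7},\qquad W\lesssim\sqrt{T\bar V_{\rm rtg}}.$$

*Proof.* Since $\mathbb EM_T=0$, each rule obeys $\mathbb E\langle g_e,M_T\rangle\le\sqrt{V_eI}$.

For full-return, the left side equals $\mathbb E[L_T|M_T|^2]$. On $\mathcal E$, (12) gives $K_T\le2L_T+C\log T$. Outside $\mathcal E$, we use $(K_T-2L_T)|M_T|^2\le3RT^3$. This proves the bound on $U$.

For RTG, the martingale property gives $\mathbb E\langle g_{\rm rtg},M_T\rangle=\sum_t\mathbb E[r_t|M_t|^2]$. By Lemma 10(i),
$$\begin{aligned}\mathbb E_{t-1}[r_t|M_t|^2]&\ge m_t|M_{t-1}|^2-2|M_{t-1}|\sqrt{\kappa m_tD_t}-RD_t\\&\ge\tfrac12m_t|M_{t-1}|^2-(2\kappa+R)D_t.\end{aligned}$$
Summing, and using $I\le T$ and $K_T\le RT$, proves the bound on $W$. □

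## B.5 Token-local variance

Let $\Gamma=\sum_t\sqrt{m_tD_t}$. Split $g_{\rm tok}$ into its conditional means and its martingale part. Lemma 10(i) and orthogonality give
$$V_{\rm tok}\le2\kappa\,\mathbb E\Gamma^2+2R^2I.\tag{16}$$
For predictable weights $w_t\in[1,T]$, put $H_t=1+\sum_{u\le t}m_uw_u$. Then $\sum_tm_tw_t/H_t\le\log H_T\lesssim\log T$. Cauchy–Schwarz yields
$$\Gamma^2\lesssim\log T\sum_t\frac{H_tD_t}{w_t}.\tag{17}$$
For any nonnegative nondecreasing $H$ and any $\psi\ge0$ with $\psi(0)=0$, summation by parts gives
$$\sum_tH_t\big(\psi(M_t)-\psi(M_{t-1})\big)\le H_T\psi(M_T).\tag{18}$$

*Proof of (7).* Take $w_t=1$ and $\psi(x)=|x|^2$. Since $H$ is predictable, (16)–(18) give $V_{\rm tok}\lesssim U\log T$.

Put $J=T\bar V_{\rm full}/\bar V_{\rm rtg}$, so that $T^{-1}\lesssim J\le\bar V_{\rm full}$. Lemma 12 and (15) give $U\lesssim\sqrt{\bar V_{\rm full}J}\log^2T$, which proves (7). □

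*Proof of (6).* For $\lambda\ge1$, let $\psi(x)=|x|^2$ when $|x|\le2\lambda$, and let $\psi(x)=4\lambda|x|-4\lambda^2$ otherwise. This function is convex and at most $4\lambda|x|$. Its conditional increment along $M$ is nonnegative, and equals $D_t$ when $|M_{t-1}|\le\lambda$. For predictable $H$, (18) therefore implies
$$\mathbb E\sum_tH_tD_t\mathbf 1\{|M_{t-1}|\le\lambda\}\le4\lambda\,\mathbb E[H_T|M_T|].\tag{19}$$

Take $w_t=\max\{1,|M_{t-1}|\}$. With $\lambda$ ranging over $1,2,4,\dots,2^{\lceil\log_2T\rceil}$,
$$\frac1{w_t}\le\sum_\lambda\frac2\lambda\mathbf 1\{|M_{t-1}|\le\lambda\}.$$
Thus (17) and (19) give $\mathbb E\Gamma^2\lesssim\mathbb E[H_T|M_T|]\log^2T$.

By Cauchy–Schwarz, $H_T^2\le(1+K_T)(1+\sum_tm_tw_t^2)$. A second application gives $\mathbb E[H_T|M_T|]\le\sqrt{UW}$. Lemma 12 bounds $U$ by $C\sqrt{T\bar V_{\rm full}}\log T$ and $W$ by $C\sqrt{T\bar V_{\rm rtg}}$. Substitution in (16) proves (6). □

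*Proof of Corollary 6.* Split $\Gamma$ according to whether $|M_{t-1}|\le\lambda$. Cauchy–Schwarz gives
$$\Gamma^2\le2RT\sum_tD_t\mathbf 1\{|M_{t-1}|\le\lambda\}+\frac{2T}{\lambda^2}\sum_tm_t|M_{t-1}|^2.$$
Apply (19) with $H\equiv1$ and Lemma 12, and choose $\lambda=\bar V_{\rm rtg}^{1/6}$. Then (16) becomes
$$V_{\rm tok}\lesssim T^{3/2}\bar V_{\rm rtg}^{1/6}.$$
Quadratic token-local variance therefore forces $V_{\rm rtg}=\Omega(T^3)$, and (5) then forces $V_{\rm full}=\Omega(T^3)$. The matching upper bounds are (11). □

# C Lower-Bound Constructions

## C.1 Predictable binary tilts

We use the exponential tilts of Anonymous (2027), with both coefficients chosen from the prefix. Put
$$\delta=\tfrac14\min\Big\{1,R,\log\frac{1-c}{c}\Big\},\qquad a(\beta)=\log\cosh\beta,\qquad a=a(\delta).$$
For $|\beta|\le1$ we have $\beta^2/4\le a(\beta)\le\beta^2/2$.

A *program* chooses a predictable pair $(\eta_t,\beta_t)\in[-1,1]\times[-\delta,\delta]$ at each position. It defines
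$$\pi_\theta(x\mid X_{<t})\propto e^{\theta\eta_tx},\qquad q(x\mid X_{<t})\propto e^{\beta_tx},\qquad x\in\{-1,1\}.$$
At $\theta_0=0$, the tokens $X_t$ are independent uniform signs, and
$$s_t=\eta_tX_t,\qquad r_t=a(\beta_t)-\beta_tX_t,\qquad m_t=a(\beta_t).$$
Teacher probabilities are at least $(1+e^{2\delta})^{-1}\ge c$, and $|r_t|\le2\delta\le\min\{1,R\}$. Every program thus defines a pair in $\mathcal C_T$.

A *score step* is $(1,0)$ and a *feedback step* is $(0,\delta)$. A program *halts* by using $(0,0)$ at all remaining positions. A step with $\eta_t\beta_t=0$ contributes nothing to $g_{\rm tok}$. At every other step,
$$-\frac{r_ts_t}{\eta_t\beta_t}\in\big[\tfrac12,\tfrac32\big].\tag{20}$$

We use three operations on programs.

- *Scaling* multiplies all scores by a constant in $[0,1]$, while the program makes the same decisions as before. Every estimator is multiplied by that constant.
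- *Symmetrization* prepends a $(0,0)$ step and multiplies all later scores by its token. All means become zero, and the old second moments become the variances.
- *Mixing* prepends two $(0,0)$ steps to choose among three programs, each with probability at least $1/4$. Each second moment is then within a factor four of its maximum over the three programs.

The added positions do not affect exponents.

## C.2 Concentrated full-return

*Proof of Proposition 8.* Let $n=\lfloor T/13\rfloor$. Let $h$ be the power of two, possibly less than one, in $(\varepsilon\sqrt n/2,\varepsilon\sqrt n]$. Set $\eta=h/(8\sqrt n)$ and $\beta=\delta\sqrt{b/n}$. Since $n\ge\ell\ge1/\varepsilon_0$, both $n$ and $\ell$ are large when $\varepsilon_0$ is small.

Draw a sign $\xi$ with a $(0,0)$ step, and then run four stages.

1. Take $n$ steps $(\min\{1,h-M_{t-1}\},0)$. Halt unless $M=h$ at the end.
2. Take $\ell$ feedback steps.
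3. Take steps $(\eta,\xi\beta)$ until $|M-h|\ge h/4$, or until $n$ such steps have been taken.
4. Take feedback steps until $KM\ge5a\ell h$, and halt.

**Failure probability.** Let $A$ be the event that Stage 1 succeeds, and let $p=\Pr(A^c)$. If $h\ge1$, the deficit $h-M$ is a simple random walk absorbed at zero. The reflection estimate gives $p\asymp h/\sqrt n$.

If $h<1$, the deficit doubles or vanishes until it equals one. It reaches one with probability $h$, after $\log_2(1/h)\le\log_2(2\sqrt n)\le n/2$ steps. It then follows an absorbed simple random walk. In both cases $p\asymp h/\sqrt n\asymp\varepsilon$. Outside $A$, all feedback and all three estimators vanish.

**Duration.** After Stage 3,
$$h/2\le M\le3h/2,\qquad a\ell\le K\le a\ell+\delta^2b/2\le3a\ell.$$
Stage 4 therefore begins below its target, lasts at most $9\ell$ steps, and overshoots by at most $3ah/2$. The whole program uses at most $1+2n+10\ell\le T$ positions.

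Let $\nu$ count the steps of Stage 3. It is independent of $\xi$. Kolmogorov's inequality gives $\Pr(\nu<n\mid A)\le16n\eta^2/h^2=1/4$. Hence $\Pr(\nu=n)\ge1/2$ for small $\varepsilon_0$.

**Full-return.** Lemma 10(i) gives $\|L_t-K_t\|_2\lesssim\sqrt\ell$ for every $t$. Consequently
$$\|g_{\rm full}-5a\ell h\mathbf 1_A\|_2\lesssim h\sqrt\ell.$$
Since $\varepsilon\ell\ge1$, this yields $V_{\rm full}\lesssim\varepsilon\ell^2h^2$. Conditioning on $\mathbf 1_A$ gives the matching bound
$$V_{\rm full}\ge p(1-p)\,\mathbb E[g_{\rm full}\mid A]^2\gtrsim\varepsilon\ell^2h^2.$$

**RTG.** Only Stage 3 contributes to (3). Each of its $n$ possible positions is used with probability at least $1/2$, and $a\ell\le K_{t-1}\le3a\ell$ whenever it is used. Together with $\|L_{t-1}-K_{t-1}\|_2\lesssim\sqrt\ell$, this gives
$$\|g_{\rm full}-g_{\rm rtg}\|_2^2=\eta^2\sum_t\mathbb E\big[L_{t-1}^2\mathbf 1\{t\text{ is in Stage 3}\}\big]\asymp\ell^2h^2.$$
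The difference has mean zero, and $V_{\rm full}\lesssim\varepsilon\ell^2h^2$. For small $\varepsilon_0$, the triangle inequality gives $V_{\rm rtg}\asymp\ell^2h^2$.

**Token-local.** By (20), $-\xi g_{\rm tok}$ lies between $\eta\beta\nu/2$ and $3\eta\beta\nu/2$. Each value of $\xi$ occurs together with $\nu=n$ with probability at least $1/4$. Hence $V_{\rm tok}\asymp(\eta\beta n)^2\asymp bh^2$.

Substituting $h^2\asymp\varepsilon^2T$ proves (10). □

## C.3 Repeated cancellation of RTG

*Proof of Proposition 9.* Take $T$ large, and put $\Lambda=\log T$ and $T_0=T/\Lambda^4$. Define
$$N=\lceil T_0^{(\phi-\rho)/4}\rceil,\qquad b=T_0^{(\phi+\rho-2)/4},\qquad h=\frac{2\sqrt{T_0}}N,\qquad n=\Big\lceil\frac{4T_0}N\Big\rceil.$$
Then $h,b\ge1$, $Nb\le2T_0^{(\phi-1)/2}\le2T_0$, and $h^2,b\le n$. Thus $\eta=h/\sqrt n$ and $\beta=\delta\sqrt{b/n}$ are admissible.

Write $G_t=\sum_{u\le t}r_uM_u$ for the running RTG sum. Run $N$ rounds of the following program, stopping at position $T$ if necessary.

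1. Take $n$ steps $(\eta,\beta)$. Let $\sigma\in\{-1,1\}$ be the sign of $G$ at the end, with $\sigma=1$ if $G=0$.
2. Take score steps until $-\sigma M\in[h,h+1]$.
3. Take feedback steps until $\sigma G\le0$.

Since $|r_t|\le1$, every round starts with $|M|\le2h$ and $|G|\le2h$.

**A regular event.** Let $\mathcal E'$ be the event that $\mathcal E$ holds and that, throughout each execution of Stage 1,
$$|M_t|\le3h\Lambda,\qquad\Big|\sum_u\beta X_uM_{u-1}\mathbf 1\{|M_{u-1}|\le3h\Lambda\}\Big|\le3h\beta\sqrt n\,\Lambda^2.$$
Here the sum runs from the start of that execution to $t$. Conditionally on the start, Azuma's inequality bounds each failure probability by $2e^{-\Lambda^2/2}$. Hence $\Pr(\mathcal E')\ge1-O(T^{-10})$.

**Sequence estimators.** Work on $\mathcal E'$. During Stage 1,
$$r_tM_t=a(\beta)M_t-\beta X_tM_{t-1}-\beta\eta.$$
The partial sums of these three terms are at most $3hb\Lambda$, $3h\sqrt b\,\Lambda^2$, and $h\sqrt b$ in absolute value. Thus $|G|\lesssim hb\Lambda^2$. Stage 2 leaves $G$ unchanged.

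During Stage 3, $|M|\in[h,2h]$ is fixed, and $\sigma G$ decreases by $|M|$ times the increase in $L$. By (12), that increase is at least $ak/2-C\Lambda$ after $k$ steps. The stage therefore lasts $O(b\Lambda^2)$ steps, and $|G|\lesssim hb\Lambda^2$ throughout it.

It follows that $|g_{\rm rtg}|\lesssim hb\Lambda^2$ wherever position $T$ falls. Also $K_T\lesssim Nb\Lambda^2$, so (12) gives $|L_T|\lesssim Nb\Lambda^2$. The complement of $\mathcal E'$ contributes $O(T^{-6})$ to each second moment. Therefore
$$\|g_{\rm rtg}\|_2^2\lesssim h^2b^2\Lambda^4\le T^{\rho+o(1)},\qquad\|g_{\rm full}\|_2^2\lesssim N^2b^2\Lambda^4T\le T^{\phi+o(1)}.$$

**Completion.** On $\mathcal E'$, Stages 1 and 3 use $O(Nn+Nb\Lambda^2)=o(T)$ positions in total. Each execution of Stage 2 is a first passage of a simple random walk over an integer distance at most $6h\Lambda$. These distances sum to at most $12\sqrt T/\Lambda$.

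Orient every Stage 2 step toward its target and concatenate these steps. Their positions and orientations are predictable, so they form an initial segment of a simple random walk. If $\mathcal E'$ holds and the rounds are unfinished at time $T$, this walk stays at or below $12\sqrt T/\Lambda$ for $\lfloor T/2\rfloor$ steps. By the reflection estimate, this has probability $O(1/\Lambda)$.

All rounds therefore finish with probability $1-o(1)$. When they do, (20) gives
$$|g_{\rm tok}|\ge\tfrac12Nn\eta\beta=\delta\sqrt{T_0b}.$$
Since $T_0b=T^{(\phi+\rho+2)/4-o(1)}$, the proof is complete. □

## C.4 Filling the region

*Proof of Theorem 5.* Necessity follows from (11) and Theorem 4. For sufficiency, fix a triple satisfying (8).

Suppose first that $\rho>\phi$. Apply Proposition 8 with
$$\varepsilon=T^{\phi-\rho},\qquad\ell=\big\lfloor T^{(3\rho-2\phi-1)/2}/13\big\rfloor,\qquad b=\min\{\ell,\,T^{\tau-1}\varepsilon^{-2}\}.$$
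The second constraint gives $\ell\le T/13$. Also $\varepsilon\to0$ and $\varepsilon\ell\asymp T^{(\rho-1)/2}\to\infty$, so the proposition applies for large $T$. The fourth constraint gives $b\asymp T^{\tau-1}\varepsilon^{-2}$. Then (10) yields the required three rates.

Now suppose that $\rho\le\phi$. Scale the program of Proposition 9 by $\min\{1,T^{\tau/2}/\|g_{\rm tok}\|_2\}$. By the third constraint, its token-local second moment becomes $T^{\tau+o(1)}$. The two upper bounds are preserved.

For $z\in[1,3]$, let $k_z=\lceil T^{(z-1)/2}/3\rceil$. Consider two further programs.

- Take $k_\phi$ feedback steps and then $\lfloor T/2\rfloor$ score steps. Here $g_{\rm tok}=g_{\rm rtg}=0$ and $\|g_{\rm full}\|_2^2=(a^2k_\phi^2+\delta^2k_\phi)\lfloor T/2\rfloor\asymp T^\phi$.
- Take $\lfloor T/2\rfloor$ score steps and then $k_\rho$ feedback steps. Here $g_{\rm tok}=0$, and $g_{\rm full}=g_{\rm rtg}$ has second moment $\asymp T^\rho$.

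Mixing the three programs and symmetrizing attains $(\tau,\phi,\rho)$. □

## C.5 Sharpness of the factor four

*Proof of the last claim of Theorem 7.* We first describe a finite experiment and then realize it by a program.

**Finite experiment.** Fix rationals $\gamma>1$ and $\zeta\in(0,1)$ and an integer $J$. Put $\lambda=\gamma^2/(\gamma^2-1)$. Start with $\widetilde L=\widetilde M=0$. Move $\widetilde M$ to a uniform sign, and stop if it is negative.

Otherwise run stages $k=0,\dots,J$. Stage $k$ starts with $\widetilde M=\zeta^k$ and raises $\widetilde L$ to $(\gamma/\zeta)^k$. It then moves $\widetilde M$ to $\zeta^{k+1}$ or $\lambda\zeta^k$, preserving its mean. The experiment stops after an upward move or after stage $J$.

The upward probability is $p=(1-\zeta)/(\lambda-\zeta)\le1/\lambda$, so $1-p\ge\gamma^{-2}$. Conditionally on a positive first move, the last stage $k_*$ therefore satisfies
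$$\mathbb E\gamma^{2k_*}\ge\sum_{k=0}^Jp(1-p)^k\gamma^{2k}\ge p(J+1).$$
Define $\widetilde g_{\rm full}$ and $\widetilde g_{\rm rtg}$ as in (2). Both vanish after a negative first move. Otherwise
$$0<\widetilde g_{\rm full}\le\lambda\gamma^{k_*},\qquad\widetilde g_{\rm rtg}\ge(1-\zeta)\sum_{k\le k_*}\gamma^k=(1-\zeta)\frac{\gamma^{k_*+1}-1}{\gamma-1}.$$
Consequently
$$\liminf_{J\to\infty}\frac{\|\widetilde g_{\rm rtg}\|_2}{\|\widetilde g_{\rm full}\|_2}\ge\frac{(1-\zeta)\gamma}{\lambda(\gamma-1)}=(1-\zeta)\Big(1+\frac1\gamma\Big).$$
Fix $\gamma,\zeta,J$ so that the squared ratio exceeds $4-\epsilon/2$. Constants below may depend on these choices.

**Realization.** For a small fixed $\omega>0$, take an integer $n\sim\omega\sqrt T$ such that all levels $n\widetilde M$ are integers. Implement each move by score steps until $M$ reaches one of its two scaled targets. Implement each raise by feedback steps until $L\ge n^2\widetilde L$.

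Without a time limit, the moves have exactly the law of the finite experiment. Each raise overshoots by at most one, so $g_e/n^3=\widetilde g_e+O(n^{-2})$ for both sequence rules. Gambler's ruin and Wald's identity bound the expected duration by $O(n^2)$.

Cut the program at position $T-1$. It is unfinished with probability $O(\omega^2)$. On that event, $|g_e|/n^3=O(1+L_{T-1}^-)$, because $|M|\le\lambda n$, $L\le O(n^2)$, and there are at most $J+1$ raises. Lemma 10(ii) and Cauchy–Schwarz give
$$\|g_e/n^3-\widetilde g_e\|_2=O(\sqrt\omega)+O(n^{-2}).$$
Choose $\omega$ small and symmetrize. For all large $T$, both means vanish, both variances have order $T^3$, and their ratio is at least $4-\epsilon$. □

## C.6 Feedback without normalization

*Proof of Proposition 3.* Rescale so that $R=1$, let $k=\lfloor T/3\rfloor$, and specify $(r_t,s_t)$ directly. Unused positions have zero feedback and score.

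- Repeat the two steps $(X_t,X_t)$ and $(-X_{t-1},0)$ a total of $k$ times. Then $g_{\rm tok}=k$, and both sequence estimators vanish.
- Take $k$ steps $(1,0)$ and then $k$ steps $(0,X_t)$. Only full-return is nonzero, and its second moment is $k^3$.
- Append $k$ steps $(-1,0)$ to the preceding process. Only RTG is nonzero, and its second moment is $k^3$.

Scale these three processes separately, mix them, and symmetrize. This attains any $\tau\le2$ and $\phi,\rho\le3$. □
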